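# On Shape Degeneration for Stress Functionals in Three-Dimensional Linear Elasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $\int_\Omega (F(\sigma)+\rho)\,dx$ over the shapes of a three-dimensional, isotropic, linearly elastic body with traction-free design boundary. Here $\rho(x)$ is the cost of material, and the failure density $F\in C^4$ is isotropic. We compute a Legendre condition for the shape Hessian. If the surface stress is uniaxial at one point and $F$ is non-degenerate there, an arbitrarily small smooth deformation violates this condition. Non-degeneracy holds at all uniaxial stresses for powers of the von Mises stress, and at uniaxial tension for the Weibull density of ceramics.

There are two consequences. First, for every $\rho\in C^3$ and $3\le s<\infty$, a $C^s$-shape with such a point is a limit of shapes from which no $C^s$-bounded $L^2$-descent flow starts. Second, for Baire-generic $\rho\in C^r$, no locally optimal $C^s$-shape has such a point, provided that $F\in C^{s+1}$ and either $s=r=\infty$ or $3\le s\le r\le 6s/5$.

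In particular, let $F$ be an even power of the von Mises stress, and let an unclamped body be loaded by couples. Then, for generic smooth positive $\rho$, there is no smooth local minimizer with connected boundary of genus other than one.

## Introduction

On 10 January 1954 a de Havilland Comet broke up near Elba. The inquiry traced the accident to a fatigue crack near the corner of a cut-out in the fuselage. The lesson drawn from such cases is that reliable shapes are smooth. Shape optimization in classical function spaces rests on the same expectation: a smooth design should flow through smooth designs towards a smooth optimum. We show that this expectation can fail in three dimensions, and that points of uniaxial surface stress cause the failure.

**Historical background and recent development**

Failure probabilities were introduced as shape functionals by Gottschalk and Schmitz [12] for fatigue, and by Bolten, Gottschalk and Schmitz [7] for ceramics. Optimal shapes exist under uniform cone or Hölder bounds [6, 7, 12]. Integrals of the von Mises stress are the usual deterministic counterpart [3, 10].

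Bittner [5] developed a shape calculus for such functionals in Hölder spaces. She showed that the $L^2$-shape gradient is less regular than the shape, concluded that shapes degenerate without regularization, and asked for descent flows that preserve regularity [5, Sections 8.2–8.3].

Second variations of the elastic *energy* are well understood, from Grinfeld's instability [13] to the minimality criteria in [8, 9]. A general stability theory for coercive shape Hessians is given in [11]. Nonexistence of optimal designs through microstructure goes back to Lurie and Murat [17, 20]. Lurie also used relations between state and adjoint fields as necessary conditions. Those arguments use competitors that are far from the given design in $C^1$, whereas ours are $C^\infty$-close. For nonexistence of smooth optimizers derived from first order conditions in spectral problems, see [14].

**Motivation**

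A loss of derivatives does not decide whether a flow exists: mean curvature flow loses two derivatives and is well posed. Moreover, regularizing the gradient leads to a smooth optimum only if there is one. Both questions concern the shape Hessian.

To leading order, a wrinkle with wave direction $e$ changes the stress in proportion to $\sigma e$. The Hessian contains one term that is quadratic in $\sigma e$, and one that is linear in $\sigma e$ and involves the adjoint stress. At a uniaxial point, $\sigma e$ vanishes for one direction $e$. Near that direction the linear term dominates unless an exact cancellation takes place. We prove that this cancellation is unstable.

**Outline and Contributions**

*Sections 1 and 2* fix the setting and provide the shape calculus.

*Section 3* derives the Legendre condition (Theorem 3.3).

*Section 4* shows that a small deformation violates it whenever there is a non-degenerate uniaxial point (Proposition 4.2).

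*Section 5* treats the unregularized flow, for every $\rho\in C^3$.

- From a generic $C^s$-shape violating the Legendre condition, $3\le s<\infty$, no $C^s$-bounded descent flow starts (Theorem 5.2).

*Section 6* treats locally optimal shapes, for generic $\rho$ and under the smoothness assumptions stated in the abstract.

- They have no non-degenerate uniaxial point (Theorem 6.3).
- For von Mises functionals, positive $\rho$ and loading by couples, none exists with connected boundary of genus other than one (Theorem 6.5). Hence no descent method has a compact local attractor among such shapes, whichever metric it uses.

Section 6 makes no assertion about a prescribed $\rho$, such as a constant. Surface functionals are not treated.

## 1 Reliability Functionals and Admissible Shapes

### 1.1 State and adjoint equation

Let $\mathbb C X=\lambda\operatorname{tr}(X)I+2\mu X$ with $\lambda,\mu>0$, so that Poisson's ratio $\nu$ lies in $(0,\frac12)$. Fix an open ball $\Omega^{ext}$ and a compact core $K\subset\Omega^{ext}$ with nonempty interior. We allow two kinds of loading.

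- **(C)** The body is clamped on $\Gamma_D=\partial\Omega_{int}$, where $\Omega_{int}\Subset \operatorname{int}K$ is smooth and nonempty. The force $f\in C^\infty(\mathbb R^3,\mathbb R^3)$ is arbitrary.
- **(T)** There is no clamp, that is, $\Omega_{int}=\emptyset$. The force $f$ is smooth and supported in $K$, with $\int f=\int x\times f=0$.

A *$C^s$-shape*, $s\ge3$, is a connected set $\Omega=\Omega_b\setminus\overline{\Omega}_{int}$, where $K\subset\Omega_b\Subset\Omega^{ext}$ and $\Omega_b$ is a $C^s$-domain. Its design boundary is $\Gamma=\partial\Omega_b$, with outward normal $n$.

In case (C), let $V$ consist of the $H^1$-fields vanishing on $\Gamma_D$. In case (T), let $V$ consist of those orthogonal to the rigid motions with respect to a fixed smooth weight supported in $K$. Put $B(u,v)=\int_\Omega\mathbb C\varepsilon(u):\varepsilon(v)\,dx$.

Throughout, $F\ge0$ is an isotropic $C^4$-function on symmetric matrices, and $\rho\in C^3(\overline{\Omega^{ext}})$. The state $u\in V$, the stress $\sigma=\mathbb C\varepsilon(u)$ and the adjoint state $p\in V$ are defined by

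$$B(u,v)=\int_\Omega f\cdot v\,dx,\qquad B(p,v)=\int_\Omega F'(\sigma):\mathbb C\varepsilon(v)\,dx\qquad\forall v\in V .$$

The objective and the *adjoint stress* are

$$E_\rho(\Omega)=\int_\Omega \big(F(\sigma)+\rho\big)\,dx,\qquad S=\mathbb C\big(F'(\sigma)-\varepsilon(p)\big).$$

We have $\operatorname{div}S=0$ in $\Omega$ and $\sigma n=Sn=0$ on $\Gamma$. On $\Gamma$ we therefore also regard $\sigma$ and $S$ as symmetric $2\times2$ matrices acting on the tangent plane.

### 1.2 Charts

A *chart* consists of the design boundary $\Gamma_*$ of a smooth shape, with normal $N$, and a number $\ell>0$ such that $X(x,z)=x+zN(x)$ embeds $\Gamma_*\times[-2\ell,2\ell]$ into $\Omega^{ext}\setminus K$. Let $w(x,z)>0$ be the Jacobian of $X$.

A function $h$ with $|h|\le\ell$ describes the shape $\Omega_h$ with design boundary $\{X(x,h(x))\}$, and we write $E_\rho(h)=E_\rho(\Omega_h)$. The conditions $|h|<\ell$ in countably many charts cover all $C^3$-shapes. The charts define the $C^s$-topology. A *local minimizer of class $C^s$* is a $C^s$-shape that minimizes $E_\rho$ in some neighborhood in this topology.

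We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\Gamma_*)$.

### 1.3 Non-degenerate failure densities

A stress is *uniaxial* if $\sigma=a\,\tau\otimes\tau$ with $a\neq0$ and $|\tau|=1$. The quadratic form $F''(\sigma)$ is then transversely isotropic about $\tau$. With $Z_{\tau\tau}=\tau\cdot Z\tau$, it has a unique representation

$$F''(\sigma)[Z,Z]=c_0\,Z:\mathbb C^{-1}Z+c_1(\operatorname{tr}Z)^2+2c_2\operatorname{tr}(Z)Z_{\tau\tau}+c_3|Z\tau|^2+c_4Z_{\tau\tau}^2 .\tag{1.1}$$

**Definition 1.1.** $F$ is *non-degenerate* at $\sigma$ if $c_4\ne0$, or if $c_2=c_3=c_4=0$ and $c_1\neq0$. A *non-degenerate uniaxial point* of a shape is a point $x\in\Gamma$ at which $\sigma(x)$ is uniaxial and $F$ is non-degenerate.

The main examples are

$$F^{\rm vm}(\sigma)=\big(\tfrac32|\operatorname{dev}\sigma|^2\big)^{m/2},\qquad F^{\rm cer}(\sigma)=\int_{\mathbb S^2}(\mathfrak n\cdot\sigma\mathfrak n)_+^m\,d\mathfrak n .$$

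Both are of class $C^{s+1}$ if $m>s+1$. For even $m$, $F^{\rm vm}$ is a polynomial.

**Lemma 1.2.** *For $m\ge2$, $F^{\rm vm}$ is non-degenerate at every uniaxial stress. For $m>4$, $F^{\rm cer}$ is non-degenerate at uniaxial tension ($a>0$), and $F^{\rm cer}(\sigma)+F^{\rm cer}(-\sigma)$ is non-degenerate at every uniaxial stress.*

*Proof.* For $F^{\rm vm}$, the form (1.1) is a positive multiple of
$$|\operatorname{dev}Z|^2+\tfrac32(m-2)\big(Z_{\tau\tau}-\tfrac13\operatorname{tr}Z\big)^2 .$$
Thus $c_4\neq0$ if $m>2$. For $m=2$ we use $2\mu Z:\mathbb C^{-1}Z=|Z|^2-\frac{\nu}{1+\nu}(\operatorname{tr}Z)^2$. It shows that $c_2=c_3=c_4=0$, and that $c_1$ is a positive multiple of $\frac\nu{1+\nu}-\frac13\neq0$.

For a unit vector $\omega\perp\tau$ put
$$Z_1=\tau\otimes\tau-\omega\otimes\omega,\qquad Z_2=\tau\otimes\omega+\omega\otimes\tau .$$
Then $c_4=F''[Z_1,Z_1]-F''[Z_2,Z_2]$. For $F^{\rm cer}$ and $a>0$, this is a positive multiple of
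$$\int_0^{2\pi}|\cos\varphi|^{2m-4}\cos4\varphi\,d\varphi=\frac{(m-2)(m-3)}{m(m-1)}\int_0^{2\pi}|\cos\varphi|^{2m-4}d\varphi>0 .$$
For $a<0$ the second derivative of $F^{\rm cer}$ vanishes, which gives the last assertion. ∎

## 2 Material and Shape Derivatives in Hölder Spaces

We use the classical Schauder estimate in the following form.

**Lemma 2.1.** *Let $\Omega$ be a $C^s$-shape, let $1\le j\le s-1$ be an integer, and let $0<\beta<1$. Suppose that $U\in V$ satisfies*
$$B(U,v)=\int_\Omega (M:Dv+f_1\cdot v)\,dx+\int_\Gamma f_2\cdot v\,dS\qquad\forall v\in V.$$
*Then $\|U\|_{C^{j,\beta}}\le C\big(\|M\|_{C^{j-1,\beta}}+\|f_1\|_{C^{j-1,\beta}}+\|f_2\|_{C^{j-1,\beta}}\big)$.*

For $j\ge2$ see [1]. For $j=1$ one subtracts a Kelvin volume potential and applies the Hölder theory of elastic layer potentials [16].

Fix $h_0\in C^3$ with $|h_0|<\ell$, and put $\Omega_0=\Omega_{h_0}$. For a function $k$ on $\Gamma_*$, transport $kN$ to the design boundary of $\Omega_0$, extend it harmonically, and cut it off near $K$. Call the result $\mathcal Ek$. The operator $\mathcal E$ is bounded from $H^{1/2}$ to $H^1$. It is also bounded on $C^{j,\beta}$ for $1\le j\le s-1$ if $h_0\in C^s$.

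For $h$ close to $h_0$ in $C^{1,\alpha}$, the map $T=\mathrm{id}+\mathcal E(h-h_0)$ is a diffeomorphism of $\Omega_0$ onto $\Omega_h$. Let $u^h$ and $p^h$ be the states pulled back by $T$.

**Lemma 2.2.** *Let $0<\alpha<1$. The following holds in a $C^{1,\alpha}$-neighborhood of $h_0$.*

*(i) The map $h\mapsto(u^h,p^h)\in C^{1,\alpha}$ has a Lipschitz continuous derivative.*

*(ii) We have $DE_\rho(h)[k]=\langle g(h),k\rangle$, where*
$$g(h)=w(\cdot,h)\,(G+\rho)\circ X(\cdot,h),\qquad G=F(\sigma)-\sigma:\varepsilon(p)+f\cdot p .$$
*The map $g:C^{1,\alpha}\to C^{0,\alpha}$ has a Lipschitz continuous derivative. If $h_0,\rho\in C^s$ and $F\in C^{s+1}$ with $s$ finite, then $g:C^{s-1,\beta}\to C^{s-2,\beta}$ is Lipschitz continuous near $h_0$.*

*(iii) We have $|D^2E_\rho(h)[k,k]|\le C\|k\|_{H^{1/2}}^2$ and*
$$\big|\big(D^2E_\rho(h)-D^2E_\rho(h_0)\big)[k,k]\big|\le C\|h-h_0\|_{C^{1,\alpha}}\|k\|^2_{H^{1/2}} .$$

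*Proof.* Put $\varepsilon_T(v)=\operatorname{sym}(Dv\,DT^{-1})$ and
$$\mathcal L(T,u,p)=\int_{\Omega_0}\big[F(\mathbb C\varepsilon_T(u))+\rho\circ T-\mathbb C\varepsilon_T(u):\varepsilon_T(p)+(f\circ T)\cdot p\big]\det DT\,dx .$$
The pulled back equations are $\partial_p\mathcal L=0$ and $\partial_u\mathcal L=0$. Their common operator depends analytically on $DT$. A Neumann series inverts it in the spaces of Lemma 2.1.

Composition with a $C^{i+2}$-function is locally Lipschitz continuous on $C^{i,\beta}$. We apply this to $F''$ with $i=0$, to $F'$ with $i=s-2$, and likewise to $\rho$. This gives (i) and the mapping properties of $g$.

For $h\in C^3$, the formula in (ii) is the Hadamard formula of [5, Section 7.2]. It also follows by taking $v=p$ in the first equation of (2.1) below. It extends to the other $h$ by approximation in $C^{1,\alpha'}$ with $\alpha'<\alpha$.

For (iii), note that $E_\rho(h)=\mathcal L(T,u^h,p)$ for every fixed $p\in V$. Differentiate twice and then put $p=p^h$. The second derivative of $u^h$ drops out, and
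$$D^2E_\rho(h)[k,k]=\partial^2_{(T,u)}\mathcal L(T,u^h,p^h)\big[(\mathcal Ek,\dot u),(\mathcal Ek,\dot u)\big],\qquad \dot u=D_hu^h[k].$$
This is a quadratic integral in $\mathcal Ek$, $D\mathcal Ek$ and $D\dot u$. Its coefficients are bounded, and they are Lipschitz continuous in $h$ with values in $L^\infty$. The same holds for the coefficients of the differentiated state equation. By the Lax–Milgram theorem, $k\mapsto\dot u$ is therefore bounded from $H^{1/2}$ to $H^1$ and Lipschitz continuous in $h$. ∎

Estimates of the type (iii) are the continuity hypothesis used in [11].

For $k\in C^{1,\alpha}$, let $\kappa=k\,N\cdot n$ be the normal velocity. Let $u',p'\in C^{1,\alpha}$ be the local shape derivatives at $h_0$, and put
$$\sigma'=\mathbb C\varepsilon(u'),\qquad S'=\mathbb C\big(F''(\sigma)\sigma'-\varepsilon(p')\big).$$
By Lemma 2.1, $\sigma$ and $S$ are of class $C^{1,\alpha}$. Reynolds' transport theorem, applied to the weak equations, gives

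$$\int_\Omega\sigma':\varepsilon(v)=\int_\Gamma\kappa\big(f\cdot v-\sigma:\varepsilon(v)\big),\qquad \int_\Omega S':\varepsilon(v)=-\int_\Gamma\kappa\,S:\varepsilon(v)\tag{2.1}$$

for all $v\in V\cap C^1(\overline\Omega)$. Since $\sigma n=Sn=0$, the boundary conditions are
$$\sigma'n=\operatorname{div}_\Gamma(\kappa\sigma)+\kappa f,\qquad S'n=\operatorname{div}_\Gamma(\kappa S).$$

**Lemma 2.3.** *At a $C^3$-shape,*
$$D^2E_\rho[k,k]=\int_\Omega F''(\sigma)[\sigma',\sigma']\,dx+2\int_\Gamma\kappa\,S:\varepsilon(u')\,dS+\int_{\Gamma_*}\partial_z\big(w\,(G+\rho)\big)k^2\,dS .$$

*Proof.* Differentiate $g$. The motion of the evaluation point gives the last term. Since $wk\,dS_{\Gamma_*}=\kappa\,dS_\Gamma$, the remaining part is
$$\int_\Gamma\kappa\big(S:\varepsilon(u')+f\cdot p'-\sigma:\varepsilon(p')\big).$$
Using both equations in (2.1), we obtain
$$\int_\Gamma\kappa\big(f\cdot p'-\sigma:\varepsilon(p')\big)=\int_\Omega\sigma':\varepsilon(p')=\int_\Omega\big(F''[\sigma',\sigma']-S':\varepsilon(u')\big)=\int_\Omega F''[\sigma',\sigma']+\int_\Gamma\kappa S:\varepsilon(u').\qquad∎$$

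## 3 A Legendre Condition for the Shape Hessian

### 3.1 The half-space problem

Consider the half-space $z=y_3<0$ and a horizontal unit vector $e$. We use the frame $(e,e^\perp,e_3)$. For a symmetric matrix $M$ with $Me_3=0$, put

$$\Sigma_e[M](z)=-\exp(z)\left[M_{11}\begin{pmatrix}2+z&0&-i(1+z)\\0&2\nu&0\\-i(1+z)&0&-z\end{pmatrix}+M_{12}\begin{pmatrix}0&1&0\\1&0&-i\\0&-i&0\end{pmatrix}\right].\tag{3.1}$$

Then $\Sigma_e[M]\exp(iy_1)$ is the decaying elastic stress with traction $\operatorname{div}(M\exp(iy_1))=iMe\exp(iy_1)$ on $z=0$. Its first part is the plane strain field with Airy function $-M_{11}z\exp(z+iy_1)$. Its second part is an antiplane shear. This is the classical field behind the instability in [13].

The amplitudes of its tangential strain at $z=0$ are
$$\varepsilon_{11}=-(1-\nu)M_{11}/\mu,\qquad 2\varepsilon_{12}=-M_{12}/\mu,\qquad\varepsilon_{22}=0.$$
For tangential $S$ it follows that

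$$S:\mathbb C^{-1}\Sigma_e[M](0)=-Se\cdot L_eMe,\qquad L_e=\mu^{-1}(I-\nu\,e\otimes e).\tag{3.2}$$

Now let $\sigma$ and $S$ be constant tangential matrices, and put $A=F''(\sigma)$. We seek a field
$$\Theta_e(z)\exp(iy_1)=\mathbb C\big(A\Sigma_e[\sigma]\exp(iy_1)-\varepsilon(\Pi)\big)$$
that is divergence free and has traction $iSe\exp(iy_1)$. This is a system of ordinary differential equations for the amplitude of $\Pi$. The traction problem satisfies the complementing condition, so there is a unique decaying solution. It is a polynomial times $\exp(z)$ and depends smoothly on $e$.

Let $\psi(y')=\int\hat\psi(\xi)\exp(i\xi\cdot y')d\xi$ be real, with $\hat\psi\in C_c^\infty(\mathbb R^2\setminus\{0\})$. With $e=\xi/|\xi|$, set

$$(\Sigma_\psi,\Theta_\psi)(y)=\int|\xi|\,\big(\Sigma_e[\sigma],\Theta_e\big)(|\xi|y_3)\,\hat\psi(\xi)\exp(i\xi\cdot y')\,d\xi .\tag{3.3}$$

These fields have tractions $\sigma\nabla\psi$ and $S\nabla\psi$. They and their displacements $U_\psi,\Pi_\psi$ are Schwartz functions on the closed half-space.

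**Definition 3.1.** For $x\in\Gamma$ and a unit tangent vector $e$, put

$$b(x,e)=\int_{-\infty}^0F''(\sigma)\big[\Sigma_e[\sigma],\overline{\Sigma_e[\sigma]}\big]dz-2\,Se\cdot L_e\sigma e ,\tag{3.4}$$

where $\sigma=\sigma(x)$, $S=S(x)$ and $e_3=n(x)$. A shape satisfies the *Legendre condition* **(L)** if $b(x,e)\ge0$ for all $x$ and $e$.

By (3.1), the integral in (3.4) equals $Q_{\sigma,e}(\sigma e)$, where the quadratic form $Q_{\sigma,e}$ depends continuously on $(\sigma,e)$. Condition (L) does not involve $\rho$. By Lemma 2.2(i), the shapes violating it form an open set.

### 3.2 Concentrated deformations

Let $\Omega$ be a $C^3$-shape and $x_0\in\Gamma$. Choose Cartesian coordinates with $x_0=0$ and $n(x_0)=e_3$. Near $0$, the surface $\Gamma$ is a graph $x_3=z_0(x')$. It is flattened by $Y(x)=(x',x_3-z_0(x'))$.

Let $\chi$ be a cutoff that is supported in this neighborhood and equals $1$ near $0$. Let $k_\delta$ be the variation with normal velocity
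$$\kappa_\delta=\delta\,\chi\,\psi(x'/\delta).$$
In (3.3) we use the values $\sigma(x_0)$ and $S(x_0)$.

**Lemma 3.2.** *(i) If $\hat\psi\in C_c^\infty(\mathbb R^2\setminus\{0\})$, the derivatives in direction $k_\delta$ satisfy*
$$\|\sigma'-\chi\Sigma_\psi(Y/\delta)\|_\infty+\|S'-\chi\Theta_\psi(Y/\delta)\|_\infty\le C\delta^{1-\alpha}.$$

*(ii) For these $\psi$, and also for $\psi\in C_c^\infty(\mathbb R^2)$,*
$$\lim_{\delta\to0}\delta^{-3}D^2E_\rho[k_\delta,k_\delta]=(2\pi)^2\int|\xi|\,b(x_0,\xi/|\xi|)\,|\hat\psi|^2d\xi ,$$
*uniformly in $x_0$ and in the choice of coordinates.*

*Proof.* Call a field *negligible* if it is a finite sum of terms of the following two types, in which $Z$ is a Schwartz function:

- $c(x)Z(Y/\delta)$, where $c$ is Lipschitz continuous and $c(0)=0$;
- $\delta\,c(x)Z(Y/\delta)$, where $c\in C^{0,\alpha}$.

A negligible field is $O(\delta^{1-\alpha})$ in $C^{0,\alpha}$. It is $O(\delta^{5/2})$ both in $L^2(\Omega)$ and in $L^{4/3}(\Gamma)$.

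Put $u_\delta=\delta\chi U_\psi(Y/\delta)$. Since $DY(0)=I$, the field $\mathbb C\varepsilon(u_\delta)-\chi\Sigma_\psi(Y/\delta)$ is negligible. So is
$$\operatorname{div}_\Gamma(\kappa_\delta\sigma)+\kappa_\delta f-\chi\,\sigma(0)\nabla\psi(x'/\delta).$$
Test the half-space equation with $(\chi v)\circ Y^{-1}$, change variables, and subtract the result from (2.1). It follows that $u'-u_\delta$ solves the problem of Lemma 2.1 with negligible data. That lemma, the energy estimate and the trace embedding $H^1(\Omega)\to L^4(\Gamma)$ give

$$\|\sigma'-\chi\Sigma_\psi(Y/\delta)\|_{C^{0,\alpha}}\le C\delta^{1-\alpha},\qquad\|\sigma'-\chi\Sigma_\psi(Y/\delta)\|_{L^2(\Omega)}\le C\delta^{5/2}.\tag{3.5}$$

The same argument applies to $p'-\delta\chi\Pi_\psi(Y/\delta)$. There is one further datum,
$$M=\mathbb C\big(F''(\sigma)\sigma'-F''(\sigma(0))\chi\Sigma_\psi(Y/\delta)\big),$$
which is $O(\delta^{1-\alpha})$ in $C^{0,\alpha}$ by (3.5). This proves (i).

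Insert (3.5) into Lemma 2.3 and use $\|k_\delta\|^2=O(\delta^4)$. We get
$$\delta^{-3}D^2E_\rho[k_\delta,k_\delta]\to\int_{y_3<0}A[\Sigma_\psi,\Sigma_\psi]+2\int_{y_3=0}\psi\,S(0):\mathbb C^{-1}\Sigma_\psi .$$
Plancherel's theorem and (3.2) give the formula in (ii). All constants are uniform in $x_0$.

Finally, the functions $\psi$ in (i) are dense in $H^{1/2}(\mathbb R^2)$, and $\|k_\delta\|^2_{H^{1/2}}\le C\delta^3\|\psi\|^2_{H^{1/2}}$. Lemma 2.2(iii) therefore extends (ii) to $\psi\in C_c^\infty$. ∎

**Theorem 3.3 (Legendre condition).** *Suppose that, at a $C^3$-shape, $D^2E_\rho[k,k]\ge0$ for all smooth $k$. Then (L) holds.*

*If moreover $x_0$ is a uniaxial point, and the determinant of the surface stress takes both signs in every neighborhood of $x_0$, then $S(x_0)$ is a multiple of $\sigma(x_0)$.*

*Proof.* If $b(x_0,e)<0$, choose $\hat\psi$ concentrated near $\pm e$. Lemma 3.2 gives a negative direction $k_\delta$, which can be approximated by smooth functions. This proves (L).

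Let $\sigma(x_0)=a\tau\otimes\tau$, and let $\omega\perp\tau$ be a unit tangent vector. For $e$ parallel to $\omega+\eta\tau$ we have
$$b(x_0,e)=-2\eta aS_{\tau\omega}/\mu+O(\eta^2).$$
Hence $S_{\tau\omega}=0$.

At nearby points, let $e$ be the eigenvector belonging to the small eigenvalue $\sigma_2$ of the surface stress. Then
$$b=-2(1-\nu)\sigma_2\,(e\cdot Se)/\mu+O(\sigma_2^2).$$
Since $\sigma_2$ takes both signs, $S_{\omega\omega}(x_0)=0$. ∎

## 4 Points of Uniaxial Stress

Theorem 3.3 imposes two equations along a curve, in addition to the stationarity condition $G+\rho=0$. For the elastic energy $F=\frac12\sigma:\mathbb C^{-1}\sigma$ they hold automatically, because then $p=u$ and $S=0$. We now show that a non-degenerate density admits no such automatic cancellation.

Let $\sigma=a\tau\otimes\tau$. In the frame $(e,e^\perp)$, write $\tau=(\cos\varphi,\sin\varphi)$ and $\omega=(-\sin\varphi,\cos\varphi)$.

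**Lemma 4.1.** *(i) We have $\omega\cdot\Sigma_e[\sigma](0)\,\omega=-2\nu a\cos^4\varphi$.*

*(ii) Let $S=\zeta\sigma$ with $\zeta\in\mathbb R$, and let $F$ be non-degenerate at $\sigma$. Then*
$$\vartheta(\varphi)=\mu^{-1}\,\tau\cdot\big(\Theta_e-\zeta\Sigma_e[\sigma]\big)(0)\,\omega$$
*satisfies $\int_0^{2\pi}\vartheta(\varphi)\sin(j\varphi)\,d\varphi\neq0$ for $j=8$ or for $j=4$.*

*Proof.* (i) Insert $\sigma_{11}=a\cos^2\varphi$ and $\sigma_{12}=a\cos\varphi\sin\varphi$ into (3.1).

(ii) We suppress the factor $\exp(iy_1)$. Let $M$ be real and tangential, and let $v$ be a decaying displacement. Green's formula gives
$$\int_{-\infty}^0\overline{\Sigma_e[M]}:\varepsilon(v)\,dz=-M:\varepsilon(v)(0).\tag{4.1}$$

The field $R=\Theta_e-\zeta\Sigma_e[\sigma]$ is divergence free and traction free. Hence $\int\overline{\Sigma_e[M]}:\mathbb C^{-1}R\,dz=0$. Moreover, $\mathbb C^{-1}R=A\Sigma_e[\sigma]-\varepsilon(v)$ for some decaying $v$.

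Take $M=Z_2=\tau\otimes\omega+\omega\otimes\tau$, so that $\vartheta=Z_2:\mathbb C^{-1}R(0)$. Eliminating $v$ by (4.1), we find
$$\vartheta=A\big[Z_2,\Sigma_e[\sigma](0)\big]+\int_{-\infty}^0A\big[\overline{\Sigma_e[Z_2]},\Sigma_e[\sigma]\big]dz .$$

This expression is linear in $A$. According to (1.1), we write $\vartheta=\sum_{i=0}^4c_i\vartheta_i$. By (4.1), $\vartheta_0=0$. Counting the factors $\tau$ and $\omega$ shows that $\vartheta_1,\vartheta_2,\vartheta_3$ are trigonometric polynomials of degree at most six.

Formula (3.1) gives $\operatorname{tr}\Sigma_e[M]=-2(1+\nu)M_{11}\exp(z)$ and
$$\Sigma_e[\sigma]_{\tau\tau}=-a\cos^2\varphi\,\big(2+2\nu+(z-2\nu)\cos^2\varphi\big)\exp(z),$$
$$\Sigma_e[Z_2]_{\tau\tau}=2\cos\varphi\sin\varphi\,\big(1+2\nu+(z-2\nu)\cos^2\varphi\big)\exp(z).$$
Since $\operatorname{tr}Z_2=(Z_2)_{\tau\tau}=0$, we obtain
$$\vartheta_1=-4(1+\nu)^2a\cos^3\varphi\sin\varphi,$$
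$$\vartheta_4=-2a\cos^7\varphi\sin\varphi\int_{-\infty}^0(z-2\nu)^2\exp(2z)\,dz+(\text{terms of degree}\le6).$$

If $c_4\ne0$, the coefficient of $\sin8\varphi$ in $\vartheta$ is therefore nonzero. Otherwise $\vartheta=c_1\vartheta_1$ with $c_1\neq0$, and the coefficient of $\sin4\varphi$ is nonzero. ∎

**Proposition 4.2.** *Let the $C^3$-shape $h_0$ have a non-degenerate uniaxial point, and let $0<\alpha<1$. Then there are $k_1\in C^\infty(\Gamma_*)$ and $c,t_0>0$ such that every $h\in C^3$ with*
$$\|h-h_0-tk_1\|_{C^{1,\alpha}}\le ct\quad\text{for some }t\in(0,t_0)$$
*violates (L).*

*Proof.* Let $x_0=X(x_*,h_0(x_*))$ be the uniaxial point, with $\sigma=a\tau\otimes\tau$. Let $\mathcal P(h)$ be the pair of $2\times2$ matrices $(\sigma,S)$ at $X(x_*,h(x_*))$. We take them in an orthonormal tangent frame that depends smoothly on $h(x_*)$ and $\nabla h(x_*)$. By Lemma 2.2(i), $\mathcal P$ is continuously differentiable on $C^{1,\alpha}$.

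*Step 1: an algebraic criterion.* Consider the pair $(\sigma+t\dot\sigma,S+t\dot S)$, and let $e_t$ be the unit vector parallel to $\omega+t\eta\tau$. Then
$$(\sigma+t\dot\sigma)e_t=tv+O(t^2),\qquad v=\dot\sigma\omega+\eta a\tau .$$
Let $b_t$ be the corresponding value of (3.4). If $S\omega\neq0$, we use
$$b_t/t\to-2\,S\omega\cdot L_\omega v.\tag{4.2}$$
If $S\omega=0$, then $S=\zeta\sigma$ for some $\zeta$, and
$$b_t/t^2\to Q_{\sigma,\omega}(v)-2\zeta\,v\cdot L_\omega v-2\,(\dot S-\zeta\dot\sigma)\omega\cdot L_\omega v .\tag{4.3}$$

Both limits are locally uniform in $(\dot\sigma,\dot S)$. Let $\mathcal C$ be the open set of pairs $(\dot\sigma,\dot S)$ for which the relevant limit is negative for some $\eta$. It suffices to find a smooth $k_1$ with $D\mathcal P(h_0)k_1\in\mathcal C$.

*Step 2: reduction to the half-space.* Let $\psi$ be even and as in Lemma 3.2(i). Then $k_\delta$ and $\nabla k_\delta$ are $O(\delta)$ at $x_*$. The motions of the point and of the frame thus contribute only $O(\delta)$ to $D\mathcal P(h_0)k_\delta$.

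By Lemma 3.2(i), $D\mathcal P(h_0)k_\delta$ converges to the tangential part $(\dot\sigma,\dot S)$ of $(\Sigma_\psi(0),\Theta_\psi(0))$. Each $k_\delta\in C^2$ is a $C^{1,\alpha}$-limit of smooth functions. It remains to choose $\psi$ with $(\dot\sigma,\dot S)\in\mathcal C$.

*Step 3: choice of $\psi$.* Let $\chi_0\ge0$ be a nonzero bump function on $(0,\infty)$. Note that $v\cdot\omega=\dot\sigma_{\omega\omega}$, while $v\cdot\tau$ can be prescribed freely through $\eta$.

If $S\omega\ne0$, take $\hat\psi=\pm\chi_0(|\xi|)$. By Lemma 4.1(i), $\dot\sigma_{\omega\omega}$ is nonzero and can have either sign. A suitable choice of sign and of $\eta$ makes (4.2) negative.

If $S\omega=0$, take $\hat\psi=\chi_0(|\xi|)\sin(j\varphi)$, with $j$ from Lemma 4.1(ii). Then $\psi$ is real and even. By Lemma 4.1,
$$\dot\sigma_{\omega\omega}=0,\qquad R_0:=(\dot S-\zeta\dot\sigma)_{\tau\omega}\neq0 .$$
So $v=v_1\tau$ with $v_1$ arbitrary, and the limit (4.3) equals $-2R_0v_1/\mu+O(v_1^2)$. This is negative for small $v_1$ of the same sign as $R_0$. ∎

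## 5 Nonexistence of $L^2$-Descent Flows

**Definition 5.1.** Let $3\le s<\infty$. A *$C^s$-descent flow* is a family of shapes moving with normal velocity $-(G+\rho)$. In some chart and for some $t_1>0$, it is required to be given by $h\in C^1([0,t_1]\times\Gamma_*)$ with $|h|<\ell$ and $\sup_t\|h(t)\|_{C^s}<\infty$.

For $\rho=0$, this is the unregularized flow discussed in [5, Chapter 7].

**Theorem 5.2.** *Let $3\le s<\infty$, and let $\rho\in C^3$ be arbitrary. In the open set of $C^s$-shapes violating (L), those from which a $C^s$-descent flow starts form a meagre subset.*

*In particular, every $C^s$-shape with a non-degenerate uniaxial point is a $C^s$-limit of shapes from which no such flow starts.*

Nonlinear ill-posedness caused by a symbol of the wrong sign is familiar for differential equations [19]. Our proof uses the logarithmic convexity method of Agmon and Nirenberg [2].

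*Proof.* The second assertion follows from the first, Proposition 4.2 and Baire's theorem.

For the first, fix a chart, an existence time and a $C^s$-bound. Countably many such choices account for all flows. Let $\mathcal M$ be the corresponding set of initial shapes. Suppose that $\mathcal M$ is dense in a nonempty open set $\mathcal O$ of shapes violating (L).

*Step 1: a convenient chart.* Choose a smooth shape in $\mathcal O$. The velocity is bounded on a $C^{2,\alpha}$-neighborhood of it. By interpolation with the $C^s$-bound, flows starting sufficiently close stay in that neighborhood for a uniform time. They are then uniformly $C^s$-bounded graphs over the chosen smooth boundary. We take this boundary as the new $\Gamma_*$.

The flow equation reads
$$\partial_th=\mathcal F(h):=-\frac{g(h)}{w(\cdot,h)\,N\cdot n_h}.$$
By Lemma 2.2, $\mathcal F:C^{1,\alpha}\to C^{0,\alpha}$ has a Lipschitz continuous derivative, and $\partial_th$ is bounded in $C^{1,\alpha}$.

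Since $N\cdot n_h=1+O(|\nabla h|^2)$, the operator $H=-D\mathcal F(0)$ differs from $Dg(0)$ by multiplication with a bounded function. Hence $H$ is symmetric, and
$$\langle Hk,k\rangle=D^2E_\rho(0)[k,k]+O(\|k\|^2).$$

*Step 2: unstable initial data.* By Lemma 3.2(ii) and the density of $C_c^\infty$ in $H^{1/2}$, there is $\psi\in C_c^\infty$ with $\langle Hk_\delta,k_\delta\rangle\le-c\delta^3$. This holds for small $\delta$ and all centers $x_0$ in some open subset of $\Gamma_*$.

Choose a number of centers comparable to $\delta^{-2}$ such that the functions $k_{\delta,i}$ have disjoint supports. Put $\phi_\delta=\delta^{-1}\sum_i\pm k_{\delta,i}$. Averaging $\langle H\phi_\delta,\phi_\delta\rangle$ over all choices of signs removes the mixed terms. So, for some choice of signs,
$$c\le\|\phi_\delta\|\le C,\qquad\|\phi_\delta\|_{C^s}\le C\delta^{-s},\qquad\langle H\phi_\delta,\phi_\delta\rangle\le-c/\delta .$$

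Fix $\iota>0$ so small that $\iota\delta^s\phi_\delta$ lies in $\mathcal O$ and in the neighborhood of Step 1. Take two flows with initial shapes in $\mathcal M$, within $C^s$-distance $\delta^{s+1}$ of $\iota\delta^s\phi_\delta$ and of $0$, respectively. Let $d(t)$ be their difference.

*Step 3: the difference is almost linear.* Interpolation with the $C^s$-bound gives
$$\|\partial_td\|_{C^{0,\alpha}}\le C\|d\|_{C^{1,\alpha}}\le C\|d\|_{C^{0,\alpha}}^{1-1/(s-\alpha)} .$$
Integrating, we get
$$\|d(t)\|_{C^{0,\alpha}}\le C(\delta+t)^{s-\alpha},\qquad\|d(t)\|_{C^{1,\alpha}}\le C(\delta+t)^{s-1-\alpha}.$$
Both flows are $O(\delta+t)$ in $C^{1,\alpha}$. Therefore $\|\partial_td+Hd\|\le C(\delta+t)^{s-\alpha}$.

Fix $L>0$ and put $y(t)=\delta^{-s}d(\delta t)$ for $0\le t\le L$. Then
$$y'=-\delta Hy+R,\qquad\|R\|\le C_L\delta^{1-\alpha}.$$

*Step 4: growth.* Put $\Lambda=-\delta\langle Hy,y\rangle/\|y\|^2$. By Step 2, $\Lambda(0)\ge c_*$ and $\|y(0)\|\ge c_*$, where $c_*>0$ is independent of $\delta$ and $L$. With $v=(\delta H+\Lambda)y$, the symmetry of $H$ gives
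$$\Lambda'=\frac{2\|v\|^2-2\langle v,R\rangle}{\|y\|^2}\ge-\frac{\|R\|^2}{2\|y\|^2},\qquad(\log\|y\|)'\ge\Lambda-\frac{\|R\|}{\|y\|}.$$
For small $\delta$, a continuity argument yields $\Lambda\ge c_*/2$ on $[0,L]$ and
$$\|y(L)\|\ge c_*\exp(c_*L/4).$$

On the other hand, $\|y\|_{H^s}\le C\delta^{-s}$. Lemma 2.2(iii) and interpolation give
$$\Lambda\|y\|^2\le C\delta\|y\|^2_{H^{1/2}}\le C\|y\|^{2-1/s}.$$
Thus $\|y(L)\|\le(2C/c_*)^s$, with $C$ independent of $L$. For large $L$ this is a contradiction. ∎

## 6 Nonexistence of Smooth Locally Optimal Shapes

### 6.1 Perturbation of the material cost

Proposition 4.2 concerns generic shapes. To pass to generic *data*, one would normally use the Sard–Smale theorem. That route is not available, because the Hessian fails to be elliptic at a uniaxial point.

Instead, we perturb $\rho$ so that a minimizer is forced to lie near a prescribed shape. Genericity under addition of a potential is in the spirit of Mañé [18]. The confining term is the distance penalty of Almgren, Taylor and Wang [4].

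For the rest of this section, except in Example 6.7, we assume

$$F\in C^{s+1},\qquad\text{and either }\ s=r=\infty\ \text{ or }\ s,r\in\mathbb N,\ \ 3\le s\le r\le\tfrac65s .\tag{A}$$

We abbreviate $C^r(\overline{\Omega^{ext}})$ by $C^r$. The difference $r-s$ may be arbitrarily large, so the results below are not explained by a fixed loss of derivatives.

**Definition 6.1.** A *design class* is a set $\mathcal K\subset\{h\in C^s(\Gamma_*):|h|\le\ell\}$ that is bounded in $C^s$, or in $C^3$ if $s=\infty$.

A minimizer $h$ of $E_\rho$ on $\mathcal K$ is an *inner minimizer* if $|h|<\ell$ and, for every smooth $k$, we have $h+tk\in\mathcal K$ for small $|t|$.

An inner minimizer is stationary and has a nonnegative Hessian. By Theorem 3.3, it satisfies (L).

**Proposition 6.2.** *Suppose that $E_{\rho_0}$, with $\rho_0\in C^r$, has an inner minimizer $h_0$ on $\mathcal K$ with a non-degenerate uniaxial point. Then every neighborhood of $\rho_0$ in $C^r$ contains a nonempty open set of $\rho$ for which $E_\rho$ has no inner minimizer on $\mathcal K$.*

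*Proof.* If $s=\infty$, read $s=r=3$ in all exponents below.

*Step 1: exponents.* Put $\theta=\frac{s-1-\alpha}{s+1}$ and $s'=s-2+\beta$. We choose $q,\alpha,\beta,\gamma\in(0,1)$ with

$$(1-q)\Big(\theta-\frac1s\Big)>q,\qquad\theta\gamma qs>r-s,\qquad\theta\Big(1-q+\frac{\gamma s'}{r-s'}\Big)>1 .\tag{6.1}$$

It suffices to check these inequalities in the limit $\alpha=0$, $\beta=\gamma=1$.

- If $r=s$, they hold for small $q$, because $\theta s\ge\frac32$.
- If $r>s$, then $s\ge5$. Hence $\theta\ge\frac23$, $\theta-\frac1s\ge\frac7{15}$ and $\frac{s-1}{r-s+1}\ge2$. The choice $q=\frac5{16}$ works.

The first inequality in (6.1) implies $\theta s(1-q)>1$. We can therefore fix $\varkappa>1/\theta$ not exceeding any of the numbers
$$s(1-q),\qquad \frac{\gamma qs}{r-s},\qquad 1-q+\frac{\gamma s'}{r-s'} .$$
The middle one is omitted if $r=s$.

*Step 2: the perturbed cost.* Take $k_1$ from Proposition 4.2. Put $h_t=h_0+tk_1\in\mathcal K$ and $g_t=g(h_t)$, where $g$ is the gradient of $E_{\rho_0}$. Since $g(h_0)=0$, Lemma 2.2(ii) gives $\|g_t\|_{C^{s-2,\beta}}\le Ct$.

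Let $P_\delta$ be standard smoothing operators on $\Gamma_*$ [15, Appendix A]. For $0\le j\le r$ they satisfy
$$\|P_\delta v\|_{C^r}\le C\delta^{j-r}\|v\|_{C^j},\qquad\|v-P_\delta v\|_\infty\le C\delta^j\|v\|_{C^j}.$$
Set
$$\phi_t=t^qP_{\delta_1}h_t+P_{\delta_2}g_t,\qquad\delta_1=t^{q\gamma/(r-s)},\quad\delta_2=t^{\gamma/(r-s')}.$$
If $r=s$, omit $P_{\delta_1}$. If $r=\infty$, omit both smoothing operators. In that case $g_t\to0$ in $C^\infty$, by Lemma 2.2(ii) for every finite order. In all cases,
$$\phi_t\to0\ \text{ in }C^r,\qquad\|\phi_t-t^qh_t-g_t\|_\infty\le Ct^{q+\varkappa}.$$

In the coordinates $(x,z)$, define
$$\rho_t=\rho_0+\chi(z)\,\frac{t^qz-\phi_t(x)}{w(x,z)},$$
where $\chi\in C_c^\infty(-2\ell,2\ell)$ equals $1$ on $[-\ell,\ell]$. Then $\rho_t\to\rho_0$ in $C^r$.

It suffices to show that, for small $t$, there is no inner minimizer whenever $\|\rho-\rho_t\|_\infty<t^{q+\varkappa}$.

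*Step 3: a first estimate.* For such a $\rho$, let $h$ minimize $E_\rho$ on $\mathcal K$, and put $d=h-h_t$. For $|z|\le\ell$ we have
$$w\,(\rho-\rho_0)=t^q(z-h_t)-g_t+O(t^{q+\varkappa}).$$
The inequality $E_\rho(h)\le E_\rho(h_t)$ therefore gives

$$E_{\rho_0}(h)-E_{\rho_0}(h_t)-\langle g_t,d\rangle+\tfrac12t^q\|d\|^2\le Ct^{q+\varkappa}\|d\| .\tag{6.2}$$

Now $E_{\rho_0}(h)\ge E_{\rho_0}(h_0)\ge E_{\rho_0}(h_t)-Ct^2$. Hence $t^q\|d\|^2\le C(t^2+t\|d\|)$, and so $\|d\|\le Ct^{1-q}$.

Since $\mathcal K$ is bounded, interpolation on the two-dimensional surface $\Gamma_*$ gives

$$\|d\|_{C^{1,\alpha}}\le C\|d\|^\theta,\qquad\|d\|^2_{H^{1/2}}\le C\|d\|^{2-1/s}.\tag{6.3}$$

For small $t$, the segment from $h_t$ to $h$ thus lies in the neighborhood of Lemma 2.2.

*Step 4: the improved estimate.* We have $D^2E_{\rho_0}(h_0)\ge0$. By Taylor's formula, Lemma 2.2(iii) and (6.3), the sum of the first three terms in (6.2) is at least
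$$-C(t+\|d\|^\theta)\|d\|^{2-1/s}.$$
By Step 3 and the first inequality in (6.1), $\|d\|^{\theta-1/s}=o(t^q)$. The term containing $\|d\|^\theta$ can therefore be absorbed, which leaves
$$t^q\|d\|\le Ct\,\|d\|^{1-1/s}+Ct^{q+\varkappa}.$$
It follows that $\|d\|\le C(t^{s(1-q)}+t^\varkappa)\le Ct^\varkappa$. By (6.3),
$$\|h-h_0-tk_1\|_{C^{1,\alpha}}\le Ct^{\varkappa\theta}=o(t).$$
By Proposition 4.2, $h$ violates (L) for small $t$. So it is not an inner minimizer. ∎

**Theorem 6.3.** *Assume (A). There is a residual set of $\rho\in C^r$ for which no local minimizer of $E_\rho$ of class $C^s$ has a non-degenerate uniaxial point.*

*Proof.* Fix a design class $\mathcal K$. By Proposition 6.2, the set of $\rho$ admitting an inner minimizer on $\mathcal K$ with such a point is nowhere dense.

Every local minimizer of class $C^s$ is an inner minimizer on a class of the form
$$\{h\in C^s:\ |h|<\ell,\ \|h-h_i\|_{C^j}<\delta\}.$$
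Here the chart belongs to a countable family, $h_i$ belongs to a countable dense subset of $C^j(\Gamma_*)$, and $\delta$ is rational. The index is $j=s$ if $s$ is finite, and some integer $j\ge3$ otherwise. There are only countably many such classes. ∎

### 6.2 Consequences for the topology of optimal shapes

From now on, $\rho$ is positive and belongs to the residual set of Theorem 6.3.

**Corollary 6.4.** *Let $f$ vanish outside $K$, and let $\Gamma'$ be a component of the design boundary of a local minimizer of class $C^s$.*

*(i) If $F$ is non-degenerate at all uniaxial stresses, then either the surface stress is definite on all of $\Gamma'$, or $\Gamma'$ is a torus.*

*(ii) If $F=F^{\rm cer}$, then either the surface stress is positive definite on all of $\Gamma'$, or it has a negative eigenvalue at every point of $\Gamma'$.*

*Proof.* Stationarity means $F(\sigma)-\sigma:\varepsilon(p)+\rho=0$ on $\Gamma$. Since $F\ge0$ and $\rho>0$, the stress has no zero on $\Gamma$.

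(i) By Theorem 6.3, the determinant of the surface stress has no zero. If it is positive, the stress is definite. If it is negative, the eigenspaces of the positive eigenvalue form a continuous line field on $\Gamma'$. By the Poincaré–Hopf theorem, the closed orientable surface $\Gamma'$ is then a torus.

(ii) The set where the surface stress is positive definite is open. It is also closed, because zero stress and uniaxial tension are both excluded. For the same reason, the stress has a negative eigenvalue outside this set. ∎

We say that a body is *loaded by couples* if we are in case (T) and $\operatorname{div}f=0$. An example is
$$f=\operatorname{curl}\big[(\chi(x-x_1)-\chi(x-x_2))\,M_0\big],$$
with a bump function $\chi$ and $M_0\in\mathbb R^3$. This is torsion if $M_0$ is parallel to $x_1-x_2$, and bending if it is orthogonal to $x_1-x_2$.

**Theorem 6.5.** *Assume (A), and let $F$ be non-degenerate at all uniaxial stresses. Let the body be loaded by couples. Then, for a residual set of positive $\rho\in C^r$, there is no local minimizer of class $C^s$ whose boundary is connected and of genus different from one.*

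*Proof.* By Corollary 6.4(i), $\operatorname{tr}\sigma$ would have one strict sign on $\partial\Omega$. Taking the divergence of the state equation gives
$$(\lambda+2\mu)\Delta\operatorname{div}u=-\operatorname{div}f=0.$$
So $\operatorname{tr}\sigma$ is harmonic, and it has that strict sign throughout $\Omega$. However, testing the state equation with $v=x$ gives
$$\int_\Omega\operatorname{tr}\sigma\,dx=\int f\cdot\nabla\tfrac12|x|^2\,dx=0 .\qquad∎$$

By Lemma 1.2, the theorem applies with $s=r=\infty$ to every even power of the von Mises stress, including its square.

**Corollary 6.6.** *Under the assumptions of Theorem 6.5, the following holds for a residual set of positive $\rho$.*

*(i) Consider any continuous or discrete descent method along which $E_\rho$ does not increase. Let $\mathcal A$ be a nonempty compact set of $C^s$-shapes with connected boundary of genus different from one. Then $\mathcal A$ has no neighborhood from which all trajectories accumulate at $\mathcal A$.*

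*(ii) Let $s<\infty$. Fix in advance $\beta\in(0,1]$ and a chart with $\Gamma_*$ connected and of genus different from one. Then, for every $R>0$, each minimizer on $\{\|h\|_{C^{s,\beta}}\le R,\ \|h\|_\infty\le\ell\}$ satisfies one of the two constraints with equality.*

*Proof.* (i) If there were such a neighborhood, then $E_\rho\ge\min_{\mathcal A}E_\rho$ on it. So $\mathcal A$ would contain a local minimizer.

(ii) Add these classes, for rational $R$, to the countable family in the proof of Theorem 6.3. A minimizer with both constraints inactive is an inner minimizer on one of them. The proofs of Corollary 6.4 and Theorem 6.5 apply to it without change. ∎

### 6.3 An example with definite surface stress

The alternative of definite stress in Corollary 6.4 cannot be dropped.

**Example 6.7.** Let $K$, $\Omega$ and $\Omega^{ext}$ be concentric balls, and take $\Gamma_*=\partial\Omega$. In case (T), let $f=\nabla\chi$, where $\chi$ is radial, supported in $K$, and $\int\chi\neq0$. Put
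$$F_\eta(\sigma)=\tfrac12\sigma:\mathbb C^{-1}\sigma+\eta(\operatorname{tr}\sigma)^2 .$$
For $\eta>0$ this density is non-degenerate. We claim that, for small $\eta$, smooth local minimizers exist for an open set of positive $\rho\in C^\infty$.

On the sphere, the surface stress is $a$ times the identity. Here $a\ne0$. Otherwise the radial solution would vanish outside $K$, so that $(\lambda+2\mu)\operatorname{div}u=-\chi$ would have integral zero.

Let $\eta=0$, so that $S=0$. Test (2.1) with an extension of $\nabla_\Gamma(-\Delta_\Gamma)^{-1/2}(\kappa-\bar\kappa)$, where $\bar\kappa$ is the mean of $\kappa$. This gives
$$B(u',u')\ge c\|\kappa\|^2_{H^{1/2}}-C\|\kappa\|^2.$$
Choose a positive radial $\rho_0$ that equals $F_0(\sigma)$ on the sphere and has a large radial derivative there. Then the ball is stationary. By Lemma 2.3, its Hessian is coercive on $H^{1/2}$.

The Hessian commutes with rotations. It therefore acts on spherical harmonics of degree $l$ by a factor comparable to $1+l$, and is an isomorphism $H^{j+1}\to H^j$. For large $j$, the proof of Lemma 2.2 shows that $g:H^{j+1}\to H^j$ is smooth, with Sobolev estimates in place of Lemma 2.1. The implicit function theorem gives a locally unique stationary $h$ for all $(\eta,\rho)$ near $(0,\rho_0)$.

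For a rotation $Q$ near the identity, $h\circ Q$ is the solution belonging to $\rho\circ Q$. It therefore depends smoothly on $Q$, and so $h\in C^\infty$. Coercivity persists by Lemma 2.2(iii). Thus $h$ is a local minimizer.

## 7 Perspective on Further Research

Three questions remain open. The first is whether Theorem 6.3 holds for constant $\rho$ and generic loads. The second concerns $F^{\rm cer}$ at uniaxial compression: its second derivative vanishes there, so Theorem 6.5 does not cover this density. The third is whether minimizers of class $C^3$ can be excluded for generic $\rho\in C^\infty$.

Our results also say nothing about Lipschitz minimizers such as those of [7]. It would be natural to study whether they form edges where the surface stress is uniaxial.

## 8 Conclusions

For volume functionals of the stress in three dimensions, a non-degenerate uniaxial point makes the Legendre condition unstable. For every material cost, this yields nearby initial shapes without an unregularized descent flow of their own finite regularity. For generic material cost and under (A), it rules out local optimality itself. A change of metric cannot remove the second obstruction.
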